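# A primal interior-point method for nonconvex minimax optimization with nearly optimal deterministic oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the maximum of $m$ nonconvex functions with bounded, Lipschitz continuous gradients, assuming that this maximum is bounded from below. One oracle call returns the function values and one weighted sum of the gradients. We describe a primal interior-point method that reduces the stationarity residual to $\varepsilon$ and the complementarity residual to $\delta$, where $\varepsilon^2\lesssim\delta\lesssim1$, in
$$O\big(\varepsilon^{-2}\big[1+((\varepsilon/\delta)\log m)^{2/3}\big]\big)$$
calls. Neither strict complementarity nor independence of the active gradients is assumed. For $\delta=\varepsilon$, this lowers the best exponent known to us for large problems from $5/2$ to $2$. The method uses bounds on the derivatives and solves explicit convex subproblems exactly; their cost is not counted. We also show that, on dense problems of polynomially large size whose gradient bound is not too small, no deterministic method improves the estimate by more than a factor of order $(\log m)^{2/3}$.

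**Keywords:** Minimax optimization, nonconvex optimization, interior-point methods, secant updates, oracle complexity, lower bounds.

## 1 Introduction

Our problem is to minimize
$$F(x)=\max_{1\le i\le m}f_i(x),\qquad x\in R^n, \tag{1}$$
where $m\ge2$ and the functions $f_i$ are continuously differentiable. The starting point is $x_1$. We use two assumptions.

**Assumption 1.** There is $\Delta>0$ such that $F(x)\ge F(x_1)-\Delta$ on $R^n$.

**Assumption 2.** On a level set $\mathcal L=\{x:F(x)\le\overline F\}$, each gradient $\nabla f_i$ has norm at most $\overline g$ and is Lipschitz continuous with constant $L$.

Write $f=(f_1,\dots,f_m)^T$ and $A(x)=[\nabla f_1(x),\dots,\nabla f_m(x)]$. Let $e$ be the vector of ones and $\mathcal U=\{u\ge0:e^Tu=1\}$. Norms without a subscript are Euclidean. We call $(x,u)$ an *$(\varepsilon,\delta)$-KKT pair*, and $x$ an *$(\varepsilon,\delta)$-KKT point*, if
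$$u\in\mathcal U,\qquad \|A(x)u\|\le\varepsilon,\qquad \sum_{i=1}^m u_i\big(F(x)-f_i(x)\big)\le\delta. \tag{2}$$
For $\varepsilon=\delta=0$, these are the first-order necessary conditions for (1).

Lukšan, Matonoha and Vlček [14] approach (1) through the barrier function
$$B(x;\mu)=\min_{z>F(x)}\Big(z+\mu\sum_{i=1}^m\varphi(z-f_i(x))\Big). \tag{3}$$
Their main result [14, Theorem 1] asserts that both residuals in (2) tend to zero along the iterates of their method. It requires each $f_i$ to be bounded from below and to have bounded first and second derivatives on the convex hull of a level set. These hypotheses imply ours. The theorem does not estimate the work needed to reach a given precision. Sparsity plays no role in it, and we do not assume sparsity.

We give a quantitative form of this theorem for a modified method that needs less information about the problem. A *call* of the oracle takes $x\in R^n$ and $u\in\mathcal U$ and returns
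$$f(x)\quad\text{and}\quad A(x)u. \tag{4}$$
This is the usual first-order oracle for $\min_x\max_{u\in\mathcal U}u^Tf(x)$. With reverse automatic differentiation, a call costs a fixed multiple of one evaluation of $f$. The whole matrix $A(x)$ may cost $\min(m,n)$ times more.

The earlier estimates can be summarized as follows, with $\tilde O$ hiding logarithmic factors.

- Methods based on linearization need $O(\varepsilon^{-2})$ complete Jacobian matrices [3], [4]. When these matrices are cheap, as in many sparse problems, this is the relevant count.
- With oracle (4), smoothing and proximal methods need $\tilde O(\varepsilon^{-5/2})$ calls for $\delta=\varepsilon$ [10], [13], [16]. Near-stationarity, which corresponds to $\delta=\varepsilon^2/L$, has been obtained in $\tilde O(\varepsilon^{-3})$ first-order steps [4], [18].
- The exponent $2$ is attained under strict complementarity in [20]. For inequality constraints, it is attained under linear independence of the active gradients in [7]. The constants depend on these regularity properties.
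- The barrier method of [6] solves $O(\varepsilon^{-7/4})$ subproblems, but it uses Hessian matrices and their Lipschitz continuity.

Put
$$Q=\frac{\overline g\,\varepsilon}{L\delta}. \tag{5}$$
Theorem 1 shows that, if $\varepsilon^2/L\le\delta\le\Delta$ and $\overline F\ge F(x_1)+\delta$, an $(\varepsilon,\delta)$-KKT pair is found in
$$O\Big(\frac{L\Delta}{\varepsilon^2}\big[1+(Q\log m)^{2/3}\big]\Big) \tag{6}$$
calls. Theorem 2 gives the same expression without $\log m$ as a lower bound for deterministic methods, provided that $\overline g^2\ge L\Delta$, that $\varepsilon$ is small, and that $m,n$ may be polynomially large. In this setting the optimal exponent is $2$ for $\delta=\varepsilon$ and $8/3$ for $\delta=\varepsilon^2/L$. These results count calls in exact arithmetic. We make no claim about running time and report no experiments.

The closest techniques come from matrix games. There the exponent $2/3$ appears in the lower bound of Kornowski and Shamir [11] and in the upper bound of Karmarkar, O'Carroll and Sidford [9]. The latter authors build a model of the matrix from its products with vectors; see also [8]. Using their solver for the linearized subproblems of (1) already suggests $\tilde O(\varepsilon^{-8/3})$ calls. We therefore do not claim the upper exponent at $\delta=\varepsilon^2/L$ as new. Our contributions are estimate (6) over the whole range of $\delta$ and the lower bound.

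Our method keeps an approximation of $A(x)$ from one iteration to the next. For each column it also keeps a bound on the squared error, and adds a multiple of this bound to $f_i$ inside the barrier. If a column predicts badly, the ensuing correction lowers its error bound, and this decrease compensates for the bad prediction. The matrix update is of Broyden type [1], with adjoint products as in [5]. The shifts resemble the second-order corrections used in online learning [17]. Orthogonality of the residuals under subspace minimization is a classical tool [15].

Section 2 presents the barrier function and the algorithm. Section 3 explains how the required products are obtained from oracle (4). Section 4 proves (6) and global convergence. Section 5 contains the lower bound.

## 2 Description of the method

Choose an integer $p\ge\log m$ and let $\varphi(t)=t^{-p}/p$. This function satisfies Conditions 1–3 of [14]; for $p=1$ it is their barrier B4. For $y\in R^m$, define
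$$S(y)=\min_{z>\max_i y_i}\Big(z+\mu\sum_{i=1}^m\varphi(z-y_i)\Big),\qquad \eta=\frac{\mu^{1/(p+1)}}{p+1}.$$
Thus $B(x;\mu)=S(f(x))$.

**Lemma 1.** *The function $S$ is smooth and convex, and $u=\nabla S(y)$ belongs to $\mathcal U$. In particular, $S$ is nondecreasing in each argument and $S(y+se)=S(y)+s$. Moreover,*
$$\max_i y_i\le S(y)\le u^Ty+S(0),\qquad S(0)\le5.44\,(p+1)\eta, \tag{7}$$
$$S(y+h)\le S(y)+u^Th+\frac1\eta\sum_{i=1}^m u_ih_i^2\qquad\text{if }\|h\|_\infty\le\eta/4. \tag{8}$$

**Proof.** Convexity is preserved by partial minimization. The minimizer $z(y)$ is the unique solution of $\sum_iu_i=1$, where $u_i=\mu s_i^{-p-1}$ and $s_i=z-y_i$. Implicit differentiation, as in [14, Lemma 2], gives
$$\nabla S=u,\qquad \nabla z=\frac{Ve}{e^TVe},\qquad \nabla^2S=V-\frac{Vee^TV}{e^TVe},\qquad V=\operatorname{diag}\Big(\frac{(p+1)u_i}{s_i}\Big).$$
The first inequality in (7) holds because $\varphi>0$, and the second follows from convexity. Direct minimization gives
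$$S(0)=(1+1/p)\,m^{1/(p+1)}(p+1)\eta\le2\exp(1)(p+1)\eta .$$

Since $u_i\le1$, we have $s_i\ge(p+1)\eta$. Hence $\nabla^2S\preceq\operatorname{diag}(u)/\eta$. Along the segment from $y$ to $y+h$, the derivative of $s_i$ has modulus at most $2\|h\|_\infty$. The derivative of $\log u_i$ therefore has modulus at most $2\|h\|_\infty/\eta\le1/2$. Thus no $u_i$ more than doubles on the segment, and Taylor's formula gives (8). $\square$

The parameters of the method are
$$\rho=\min\Big\{\frac{\varepsilon}{100L},\ \frac{\delta}{200(p+1)\overline g}\Big\},\qquad \overline a=2\overline g,\qquad \eta=16\,\overline a\rho,\qquad \gamma=\frac{2\rho}{\overline a},$$
$$K=\Big\lceil\Big(\frac{\varepsilon}{20L\rho}\Big)^{2/3}\Big\rceil,\qquad \underline D=\frac{\varepsilon^2}{100L}. \tag{9}$$
The value of $\eta$ determines $\mu$. We will use the relations
$$\gamma\overline a^2=\frac\eta8,\qquad \frac{\rho^2}\eta=\frac\gamma{32},\qquad (p+1)\eta\le0.16\,\delta,\qquad S(0)+\frac\eta8\le0.9\,\delta. \tag{10}$$

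An iteration at $x$ works with a matrix $\tilde A$ whose columns satisfy
$$\|\tilde A_i-\nabla f_i(x)\|\le\min\{L\rho,\overline g\}. \tag{11}$$
This matrix is accessed only through products $\tilde Au$ and $\tilde A^Tv$. If directional derivatives are available, one can take $\tilde A=A(x)$. Section 3 treats oracle (4).

The method stores an $n\times m$ matrix $M$, a vector $b\in R^m$ and a subspace $\mathcal V\subset R^n$. The columns of the unknown error $E=\tilde A-M$ will satisfy
$$\|E_i\|^2\le b_i\le\overline a^2,\qquad E_i\perp\mathcal V,\qquad 1\le i\le m. \tag{12}$$
With $f=f(x)$, we seek to decrease the shifted barrier model
$$\Phi(d)=S(f+\gamma b+\tilde A^Td)+L\|d\|^2. \tag{13}$$
For $d\in\mathcal V$ we have $\tilde A^Td=M^Td$, so minimization of $\Phi$ over $\mathcal V$ needs no calls.

**Algorithm 1.**

**Data:** Precisions $\varepsilon,\delta$, bounds $L,\overline g$, exponent $p$, and parameters (9).

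**Input:** Starting point $x_1$.

**Step 1:** *Initiation.* Set $x:=x_1$, $M:=0$ and $b:=\overline a^2e$.

**Step 2:** *Start of an iteration.* Evaluate $f=f(x)$. Set $\mathcal V:=\{0\}$, $d_0=0$, $y_0=f+\gamma b$ and $\Phi_0=S(y_0)$. Perform Steps 3–5 for $t=0,\dots,K-1$.

**Step 3:** *Trial direction.* Set $u_t=\nabla S(f+\gamma b+M^Td_t)$ and compute $Eu_t$. Let $d_t'$ minimize
$$\hat\Phi(d)=S(f+\gamma b+M^Td)+(Eu_t)^Td+L\|d\|^2\quad\text{subject to}\quad\operatorname{dist}(d,\mathcal V)\le\rho. \tag{14}$$
Set $u_t'=\nabla S(f+\gamma b+M^Td_t')$. Compute $\xi=E(u_t'-u_t)$ and $r_t=\tilde Au_t'+2Ld_t'$.

**Step 4:** *Update.* Let $w$ be the component of $d_t'$ orthogonal to $\mathcal V$, and let $\mathcal W_t=\operatorname{span}\{w,\xi\}$. Compute $\tilde A^Tv$ for the vectors $v$ of an orthonormal basis of $\mathcal W_t$. This determines the orthogonal projections $\hat E_i$ of the columns $E_i$ onto $\mathcal W_t$. Set
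$$M_i:=M_i+\hat E_i,\qquad b_i:=b_i-\|\hat E_i\|^2,\qquad \mathcal V:=\mathcal V+\mathcal W_t.$$

**Step 5:** *Subspace minimization.* Minimize (13) over $\mathcal V$, using the updated $b$. Denote the minimizer by $d_{t+1}$ and the minimum by $\Phi_{t+1}$.

**Step 6:** *Termination.* Set $D=\Phi_0-\Phi_K$. If $D\le\underline D$, return $x$ and $\overline u=\sum_t\omega_tu_t'$. The weights $\omega_t$ are proportional to $\|r_t\|^{-2}$ and sum to one. If some $r_t$ vanishes, give one such index the whole weight.

**Step 7:** *New point.* Set $x:=x+d_K$. For each $i$, set
$$b_i:=\big(\sqrt{b_i}+L(\|d_K\|+2\rho)\big)^2 .$$
If this value exceeds $\overline a^2$, set $b_i:=\overline a^2$ and $M_i:=0$. Go to Step 2.

The subproblems in Steps 3 and 5 are strongly convex and have explicit data. We assume that they are solved exactly. The subspace $\mathcal V$ is discarded after each iteration, whereas $M$ and $b$ are retained.

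## 3 Implementation details

Each pass through Steps 3–5 uses two products $\tilde Au$ and at most two products $\tilde A^Tv$. The latter can be obtained from function differences. A small correction makes all the answers consistent with a single matrix.

**Lemma 2.** *Let Assumption 2 hold and $F(x)\le\overline F-\delta/10$. An iteration at $x$ can be performed with at most $4K+1$ calls, in such a way that it is an exact iteration for some $\tilde A$ satisfying (11).*

**Proof.** Let $P$ be the orthogonal projector onto the current subspace $\mathcal V$. Answer a request for $\tilde Au$ by
$$PMu+(I-P)A(x)u.$$
Then $\xi\perp\mathcal V$ in Step 3. Consequently, the basis vectors $v_1,v_2,\dots$ used during the iteration are orthonormal. There are at most $2K$ of them.

Put $\tau=\min\{\rho,\overline g/L\}/\sqrt{Km}$. Answer a request for $\tilde A^Tv_l$ by the orthogonal projection of $(f(x+\tau v_l)-f(x))/\tau$ onto the affine set
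$$\{a\in R^m:\ u^Ta=v_l^TA(x)u\ \text{ for all earlier requests }\tilde Au\text{ of this iteration}\}.$$
This set is known, and it contains $A(x)^Tv_l$. Since $\overline g\tau<\delta/10$, the segment from $x$ to $x+\tau v_l$ cannot leave $\mathcal L$. The answer therefore equals $A(x)^Tv_l+\zeta_l$, where $\|\zeta_l\|\le\sqrt mL\tau/2$ and $\zeta_l^Tu=0$ for all earlier requests.

At the end of the iteration, define $\tilde A=A(x)+\sum_lv_l\zeta_l^T$. Its columns differ from those of $A(x)$ by at most $\sqrt{2Km}\,L\tau/2$, which gives (11). The answers for $\tilde A^Tv_l$ are exact by orthonormality.

At the time of a request for $\tilde Au$, Step 4 has ensured $PM=P\tilde A$. Also $(I-P)\tilde Au=(I-P)A(x)u$, because every later $\zeta_l$ is orthogonal to $u$. Hence these answers are exact too. $\square$

## 4 Global convergence

We first study one iteration, assuming that (12) holds in Step 2. Both $w$ and $\xi$ are orthogonal to $\mathcal V$. Thus Step 4 preserves (12) by Pythagoras' theorem, and the subspaces $\mathcal W_t$ are mutually orthogonal.

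The next lemma is the main estimate. It shows that the decrease is proportional to the norm of the residual, rather than to its square.

**Lemma 3.** *Let $D_t=\Phi_t-\Phi_{t+1}$, and let $\hat\Phi$ be the function (14) used in pass $t$. Then $r_t\in\mathcal W_t$ and*
$$\rho\|r_t\|+L\|d_t'-d_t\|^2\le2D_t,\qquad \Phi_t-\hat\Phi(d_t')\le4D_t. \tag{15}$$

**Proof.** We omit the index $t$ on vectors and use the values of $M,E,b,\mathcal V$ before Step 4. Let $\Phi^+$ be function (13) with the updated $b$. Put
$$y=f+\gamma b+M^Td,\qquad y'=f+\gamma b+M^Td',$$
$$\pi_i=\|\hat E_i\|\le\overline a,\qquad \Pi=\sum_iu_i\pi_i^2,\qquad X=S(y)-S(y')-u'^T(y-y')\ge0.$$

(a) Let $\hat r=\nabla\hat\Phi(d')=Mu'+Eu+2Ld'$. By optimality in (14), $\hat r$ is a nonpositive multiple of $w$, and it vanishes if $\|w\|<\rho$. Hence
$$\hat r^Td=0,\qquad \hat r^Td'=-\rho\|\hat r\|,\qquad r=\hat r+\xi\in\mathcal W_t. \tag{16}$$
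The functions $\hat\Phi$ and $\Phi$ agree on $\mathcal V$. Expanding $\hat\Phi(d)$ about $d'$, we obtain
$$\hat D:=\Phi_t-\hat\Phi(d')=\rho\|\hat r\|+X+L\|d'-d\|^2. \tag{17}$$

(b) Apply (8) at $y$ with $h_i=-\gamma\pi_i^2$. Here $|h_i|\le2\rho\pi_i\le\eta/8$, so (10) gives
$$\Phi^+(d)\le\Phi_t-\gamma\Pi+\frac{4\rho^2}\eta\Pi=\Phi_t-\frac78\gamma\Pi. \tag{18}$$

(c) Apply (8) at $y'$ with $h_i=E_i^Tw-\gamma\pi_i^2$. Since $w\in\mathcal W_t$, we have $|h_i|\le3\rho\pi_i\le\eta/4$. The quadratic term in (8) is at most $(9\gamma/32)\sum_iu_i'\pi_i^2$, so it is absorbed by $-\gamma\sum_iu_i'\pi_i^2$. As $E^Td'=E^Tw$, we get
$$\Phi^+(d')\le S(y')+(Eu')^Tw+L\|d'\|^2=\Phi_t-\hat D+\xi^Tw. \tag{19}$$

(d) Convexity gives $S(y+h)\ge S(y')+u'^T(y+h-y')$. Together with (8), this shows that
$$(u'-u)^Th\le X+\frac1\eta\sum_iu_ih_i^2\qquad\text{if }\|h\|_\infty\le\eta/4.$$
Take $h=2E^T(w+\rho v)$, where $v=\xi/\|\xi\|$, or $v=0$ if $\xi=0$. Then $|h_i|\le4\rho\pi_i\le\eta/4$, and therefore
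$$\xi^Tw+\rho\|\xi\|\le\frac X2+\frac\gamma4\Pi. \tag{20}$$

Both $d$ and $d'$ belong to the updated subspace. Thus $2\Phi_{t+1}\le\Phi^+(d)+\Phi^+(d')$. Combining (17)–(20), we find
$$2D_t\ge\rho\|\hat r\|+\rho\|\xi\|+\frac X2+L\|d'-d\|^2.$$
By (16) and (17), this implies both inequalities in (15). $\square$

**Lemma 4.** *The vector $\overline u$ defined in Step 6 belongs to $\mathcal U$ and satisfies*
$$\|\tilde A\overline u\|\le\frac{2D}{\rho K^{3/2}}+5\sqrt{LD}, \tag{21}$$
$$S(y)\ge S(y_0)+\overline u^T(y-y_0)-4D\qquad\text{for all }y\in R^m. \tag{22}$$

**Proof.** The vector $\overline u$ is a convex combination of elements of $\mathcal U$. By Lemma 3, the numbers $D_t$ are nonnegative, and their sum is $D$.

(a) The residuals $r_t$ are mutually orthogonal. If none of them vanishes, Jensen's inequality and (15) give
$$\Big\|\sum_t\omega_tr_t\Big\|=\Big(\sum_t\|r_t\|^{-2}\Big)^{-1/2}\le K^{-3/2}\sum_t\|r_t\|\le\frac{2D}{\rho K^{3/2}}.$$
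If one of them vanishes, the left side is zero.

The vector $b$ does not increase in Steps 3–5, so $\Phi(0)\le\Phi_0$ throughout. Since $d_t$ minimizes $\Phi$ on a subspace, strong convexity gives $L\|d_t\|^2\le\Phi_0-\Phi_t\le D$. By (15),
$$2L\|d_t'\|\le2(1+\sqrt2)\sqrt{LD}\le5\sqrt{LD}.$$
Now (21) follows from $\tilde Au_t'=r_t-2Ld_t'$.

(b) Use the notation of the preceding proof for pass $t$. By (15) and (16),
$$S(y')-(Mu')^Td'=\hat\Phi(d')-\hat r^Td'+L\|d'\|^2\ge\Phi_t-4D_t\ge\Phi_0-4D.$$
For any $y\in R^m$, convexity and $f+\gamma b\le y_0$ now imply
$$S(y)\ge S(y')+u'^T(y-y')\ge\Phi_0-4D+u'^T(y-y_0).$$
Averaging over $t$ gives (22). $\square$

Let $x_k$ be the point at which iteration $k$ starts, and let $\Psi_k$ be the value $\Phi_0$ in that iteration.

**Lemma 5.** *Let Assumption 2 hold with $\overline F\ge F(x_1)+\delta$. Then (12) holds at the start of every iteration, and*
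$$F(x_k)\le\Psi_k\le F(x_1)+0.9\,\delta. \tag{23}$$
*If iteration $k$ does not terminate, then $\Psi_{k+1}\le\Psi_k-\underline D/2$.*

**Proof.** For $k=1$, inequality (23) follows from (7) and (10). Relation (12) holds because $\|\tilde A_i\|\le\overline a$. Suppose that both assertions hold in iteration $k$, so that Lemma 2 applies, and that $D>\underline D$. Write $d=d_K$.

(a) If the segment from $x_k$ to $x_k+sd$ lies in $\mathcal L$, where $0\le s\le1$, then (11) gives
$$f_i(x_k+sd)\le f_i(x_k)+s\big(\tilde A_i^Td+L\rho\|d\|\big)+\frac L2s^2\|d\|^2. \tag{24}$$
The right side is convex in $s$ and is at most $\Psi_k$ for $s=0$. For $s=1$, by (7) and $b\ge0$, it is at most
$$\Phi_K+L\rho\|d\|-\frac L2\|d\|^2\le\Phi_K+\frac{L\rho^2}2\le\Psi_k.$$
Since $\Psi_k<\overline F$, continuity shows that the whole segment lies in $\mathcal L$. Hence (24) holds for $s=1$.

(b) By (11), corresponding columns of the matrices $\tilde A$ in iterations $k$ and $k+1$ differ by at most $L(\|d\|+2\rho)$. Thus Step 7 restores (12). It increases each $b_i$ by at most $2\overline aL(\|d\|+2\rho)$.

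(c) Use this bound on the increase, inequality (24), monotonicity of $S$, and $2\gamma\overline a=4\rho$. We obtain
$$\Psi_{k+1}\le\Phi_K-\frac L2\|d\|^2+5L\rho\|d\|+8L\rho^2\le\Psi_k-D+21L\rho^2.$$
By (9), $21L\rho^2\le\underline D/2$. This proves the decrease, and with (7) it proves (23) for $k+1$. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\varepsilon^2/L\le\delta\le\Delta$ and $\overline F\ge F(x_1)+\delta$. Then Algorithm 1 returns an $(\varepsilon,\delta)$-KKT pair $(x,\overline u)$ with $F(x)\le F(x_1)+\delta$. It makes at most*
$$C\,\frac{L\Delta}{\varepsilon^2}\big[1+(pQ)^{2/3}\big]$$
*calls of oracle (4), where $C$ is an absolute constant. The choice $p=\lceil\log m\rceil$ gives (6).*

**Proof.** By Assumption 1 and (23), all values $\Psi_k$ lie in an interval of length at most $2\Delta$. By Lemma 5, there are at most $1+400L\Delta/\varepsilon^2$ iterations. Each uses at most $4K+1$ calls, where
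$$K=\big\lceil\max\{5,\ 10(p+1)Q\}^{2/3}\big\rceil.$$
Since $L\Delta/\varepsilon^2\ge1$, the bound on the number of calls follows.

At termination, $D\le\underline D$. From (9), (11) and (21),
$$\|A(x)\overline u\|\le0.01\,\varepsilon+0.4\,\varepsilon+0.5\,\varepsilon\le\varepsilon.$$
Take $y=0$ in (22). Since $S(y_0)\ge F(x)$ and $y_0\le f(x)+(\eta/8)e$, relations (10) give
$$F(x)-\overline u^Tf(x)\le S(0)+\frac\eta8+4\underline D\le0.94\,\delta.$$
The bound on $F(x)$ follows from (23). $\square$

Letting the precisions tend to zero yields the limit relations of [14, Theorem 1], with $z=F(x)$, together with a rate.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\overline F\ge F(x_1)+\Delta$. For $j=1,2,\dots$, run Algorithm 1 with*
$$p=\lceil\log m\rceil,\qquad \varepsilon_j=2^{-j}\sqrt{L\Delta},\qquad \delta_j=2^{-j}\Delta,$$
*starting each run after the first at the preceding output. The $j$-th output is an $(\varepsilon_j,\delta_j)$-KKT pair, obtained after a total of*
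$$O\Big(4^j\Big[1+\big(\overline g\log m/\sqrt{L\Delta}\big)^{2/3}\Big]\Big)$$
*calls. Thus both residuals are bounded by a multiple of the inverse square root of the number of calls. Every cluster point of the output pairs satisfies the KKT conditions.*

**Proof.** Run $j$ starts at a point where $F\le F(x_1)+\sum_{l<j}\delta_l$. Since $\sum_l\delta_l=\Delta$, Theorem 1 applies to every run with $2\Delta$ in place of $\Delta$. Summing its estimates gives the count. The last assertion follows from (2) by continuity. $\square$

One may prefer a multiplier supported only on nearly active functions. The exponent $2$ is retained under this stricter requirement.

**Corollary 2.** *In addition to the hypotheses of Theorem 1, let $Q\le1$, $\varepsilon\le\overline g$ and $p=\lceil\log_2(10m\overline g/\varepsilon)\rceil$. Set to zero the components of $\overline u$ with indices in $I=\{i:f_i(x)<F(x)-\delta\}$, and normalize the rest. The resulting $u\in\mathcal U$ satisfies $\|A(x)u\|\le2\varepsilon$.*

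**Proof.** Obtain $y$ from $y_0$ by adding $\delta/2$ to the components in $I$. Let $z_0\ge F(x)$ be the minimizer defining $S(y_0)$. For $i\in I$, relations (10) give
$$z_0-y_i\ge\delta/2-\eta/8\ge2(p+1)\eta.$$
Hence $\mu\varphi(z_0-y_i)\le2^{-p}\delta$. Using $z_0$ in the definition of $S(y)$, we obtain $S(y)\le S(y_0)+m2^{-p}\delta$. By (22),
$$\sum_{i\in I}\overline u_i\le\frac{8\underline D}\delta+2m2^{-p}\le0.28\,\frac{\varepsilon}{\overline g}<1.$$
Thus $\|u-\overline u\|_1\le0.56\,\varepsilon/\overline g$, which proves the assertion. $\square$

The condition $Q\le1$ can always be arranged by replacing $L$ with $\max\{L,\overline g\varepsilon/\delta\}$.

## 5 Lower bound for deterministic methods

We now compare Algorithm 1 with arbitrary deterministic methods using oracle (4). Such a method may know $m,n$ and all the bounds, and may perform any computation between calls.

We use the monotone chain and the resisting rotation of Carmon, Duchi, Hinder and Sidford [2]. Insertion of auxiliary chains between nonconvex stages goes back to [12], [21]; see [19] for general nonconvex-concave problems. Hiding dual vectors from the queries is an idea used in [11].

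A finite maximum causes an additional difficulty. Multipliers spread over many auxiliary chains may create spurious approximate KKT points. The function $\Sigma$ below is designed to exclude them. The auxiliary notation of this section is independent of Sections 2–4.

Fix integers $T,N\ge1$. The variable $\xi\in R^{n_0}$, where $n_0=T(N+1)$, consists of consecutive blocks $(y^t,q_t)\in R^N\times R$, $1\le t\le T$. Put
$$\nu=(1,N^{-1/2},\dots,N^{-1/2})^T\in R^N,\qquad z^t=y^t-q_t\nu,$$
so that $\|\nu\|^2\le2$. Define the linear functions, called *links*,
$$c_{t,j}=\frac{y^t_j}{\nu_j}-\frac{y^t_{j+1}}{\nu_{j+1}}\quad(j<N),\qquad c_{t,N}=\frac{y^t_N}{\nu_N}-q_t.$$
Their gradients have norm at most $\sqrt{2N}$. Since $z^t_j=\nu_j\sum_{l\ge j}c_{t,l}$, we have
$$|z_1^t|\le N\|c\|_\infty,\qquad \|z^t\|\le\sqrt2N\|c\|_\infty. \tag{25}$$

Let $\alpha$ be nondecreasing, with Lipschitz continuous derivative, equal to $\max\{2s-1,0\}^2$ for $s\le1$ and constant for $s\ge2$. Let
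$$\beta(s)=3+\arctan s,\qquad \psi(s)=\sqrt{1+\min\{s,0\}^2}-1.$$
With $q_0=1$, define
$$H(\xi)=\sum_{t=1}^T\big[\psi(q_t)-\alpha(q_{t-1})\beta(y_1^t)-\alpha(q_t)\beta(q_{t-1})\big].$$
Every term is nonincreasing in every variable.

Fix a smooth function $\chi:R\to[0,1]$ that equals one near zero and is supported in $[-1,1]$. For $0<\theta\le1/2$, put
$$\omega(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad W(\omega,q)=(\nu^T\omega)\,q\,\chi\Big(\frac q{\theta\|\omega\|}\Big),\qquad W(0,q)=0,$$
$$\Sigma(z,q)=\sqrt{1+\|z\|^2}-1+W(\omega(z),q),\qquad h(\xi)=H(\xi)+\kappa\sum_{t=1}^T\Sigma(z^t,q_t).$$

**Lemma 6.** *There are absolute constants $\theta$, $0<\kappa\le1/20$ and $C_0\ge1$ with the following properties.*

*(i) $\kappa|\partial_q\Sigma|\le1/20$, and $\partial_q\Sigma=0$ for $q\ge1/2$.*

*(ii) $z^T\nabla_z\Sigma\ge\frac13\min\{\|z\|,\|z\|^2\}$.*

*(iii) $h(0)-\inf h\le C_0T$, $\|\nabla h\|\le C_0\sqrt T$, and $\nabla h$ is $C_0$-Lipschitz continuous.*

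*(iv) If $\xi_s=\dots=\xi_{n_0}=0$, then $\partial h/\partial\xi_l=0$ for all $l>s$.*

**Proof.** On the support of $W$ we have $|q|\le\theta\|\omega\|$. Differentiation gives
$$\|\nabla_\omega W\|\le C_\chi\theta\|\omega\|,\qquad |\partial_qW|\le C_\chi\|\omega\|,\qquad C_\chi=\sqrt2(1+\|\chi'\|_\infty).$$
Choose $\theta=1/(2C_\chi)$ and $\kappa=1/(20C_\chi)$. Since $\|\omega(z)\|<1$, property (i) holds. The map $\omega(z)$ is 1-Lipschitz continuous, so
$$z^T\nabla_z\Sigma\ge(1-C_\chi\theta)\|\omega(z)\|\,\|z\|=\frac{\|z\|^2}{2\sqrt{1+\|z\|^2}}.$$
This proves (ii).

On the support of $W$, the $k$-th derivative of the cutoff factor is $O(\|\omega\|^{-k})$ for $k=1,2$, uniformly in $N$. The other factor is quadratic. Hence the second derivatives of $W$ are uniformly bounded away from the origin, and its gradient tends to zero at the origin. The map $\omega(z)$ and its first two derivatives are bounded as well. Therefore $\Sigma$ has a uniformly bounded and Lipschitz continuous gradient. Also $\Sigma\ge-1$ and $\Sigma(0,0)=0$.

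The terms of $H$ are bounded from below and have bounded, Lipschitz continuous gradients. Each block occurs in a bounded number of terms of $h$, and $h(0)\le0$. This gives (iii).

At $q=0$ we have $\nabla_z\Sigma=\omega(z)$ and $\partial_q\Sigma=\nu^T\omega(z)$. Thus the gradient of $(y,q)\mapsto\Sigma(y-q\nu,q)$ at $(y,0)$ is $(\omega(y),0)$, and $\omega(y)$ is a multiple of $y$. Together with $\alpha(0)=\alpha'(0)=\psi'(0)=0$, this proves (iv). $\square$

Put $\varepsilon_0=\kappa/15$.

**Lemma 7.** *Let $q_T<1$ and $\Lambda\ge2N$. Suppose that $r=\nabla h+\sum_{t,j}\lambda_{t,j}\nabla c_{t,j}$ satisfies $\|r\|\le\varepsilon_0$ for some real vector $\lambda$. Then*
$$\Lambda\|c\|_\infty-\lambda^Tc\ge\Lambda/N.$$

**Proof.** Denote the blocks of $r$ by $r^t$, with $r^0=0$, and put
$$P_t=-\frac{\partial H}{\partial y_1^t}=\alpha(q_{t-1})\beta'(y_1^t)\ge0.$$

(a) Moving block $t$ in the direction $(\nu,1)$ changes neither $z^t$ nor $c$. This direction has norm less than $2$. Monotonicity of $H$ and Lemma 6(i) give
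$$P_t+\Big|\frac{\partial H}{\partial q_t}\Big|\le2\|r^t\|+\frac1{20}\le\frac1{10}, \tag{26}$$
$$P_t+\Big|\frac{\partial H}{\partial q_t}\Big|\le2\|r^t\|\qquad\text{if }q_t\ge\frac12. \tag{27}$$

(b) We have $q_t>-1$ for every $t$, since otherwise $|\psi'(q_t)|\ge1/\sqrt2$, contrary to (26). If $q_t<1\le q_{t+1}$, then $\alpha(q_{t+1})\beta'(q_t)\ge1/2$, which also contradicts (26). Hence there is an index $t_*\le T$ such that $q_t\ge1$ for $t<t_*$ and $|q_t|<1$ for $t\ge t_*$.

Since $\alpha(q_{t_*-1})\ge1$, inequality (26) gives $\beta'(y_1^{t_*})\le1/10$. Thus $|y_1^{t_*}|\ge3$, and (25) yields
$$N\|c\|_\infty\ge2. \tag{28}$$

(c) For $t<t_*$, inequality (27) gives $P_t\le2\|r^t\|$. For $t>t_*$, we have
$$P_t\le\alpha(q_{t-1})\le\alpha'(q_{t-1})\le|\partial H/\partial q_{t-1}|.$$
Here either $P_t=0$ or $q_{t-1}>1/2$, so $P_t\le2\|r^{t-1}\|$ by (27). Consequently, the numbers $a_t=\|r^t\|+P_t$ satisfy
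$$\Big(\sum_{t\ne t_*}a_t^2\Big)^{1/2}\le5\varepsilon_0=\frac\kappa3.$$

(d) Take the scalar product of $r$ with the vector whose blocks are $(z^t,0)$. The derivative of $c$ in this direction equals $c$. By Lemma 6(ii),
$$\lambda^Tc\le\sum_{t=1}^T\Big[a_t\|z^t\|-\frac\kappa3\min\{\|z^t\|,\|z^t\|^2\}\Big].$$
For $t\ne t_*$ we have $a_t\le\kappa/3$, so the corresponding term is at most $3a_t^2/(4\kappa)$. These terms sum to at most $\kappa/12\le1$. By (25) and (26), the remaining term is at most $N\|c\|_\infty/2$.

With (28), this gives $\lambda^Tc\le N\|c\|_\infty$. Therefore
$$\Lambda\|c\|_\infty-\lambda^Tc\ge\frac\Lambda2\|c\|_\infty\ge\frac\Lambda N.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $L\Delta\le\overline g^2$, $\varepsilon^2\le c_0L\Delta$ and $\delta\ge\varepsilon^2/L$. Put*
$$\mathcal N=\frac{L\Delta}{\varepsilon^2}\big(1+Q^{2/3}\big).$$
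*There are $n\le\mathcal N$ and $m\le\mathcal N^2$ such that every deterministic method making at most $c_0\mathcal N$ calls fails on some problem (1) of this size. This problem satisfies Assumption 1 with $x_1=0$ and the bounds of Assumption 2 on all of $R^n$. The output of the method is farther than $\varepsilon/L$ from every $(\varepsilon,\delta)$-KKT point.*

**Proof.** Set
$$R_0=\frac{C_0\varepsilon}{\varepsilon_0L},\qquad \phi=\frac{LR_0^2}{C_0},\qquad T=\Big\lfloor\frac{\varepsilon_0^2L\Delta}{4C_0^2\varepsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac{\varepsilon_0Q}6\Big)^{2/3}\Big\rfloor.$$
For sufficiently small $c_0$, we have $T\ge1$ and $c_0\mathcal N<n_0=T(N+1)\le\mathcal N/4$. Let $n=2n_0$. Assume first that $N\ge1$.

(a) *The problem.* Each link involves two consecutive coordinates $\xi_{s-1},\xi_s$; denote it by $c_s$. Assign to it a vector $\sigma_s\in[-1,1]^{2n_0}$ that has both $1$ and $-1$ among its entries. Let $Z\in R^{n\times n_0}$ have orthonormal columns. Define
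$$f_{s,l}(x)=\phi\big[h(\xi)+\Lambda\sigma_{s,l}c_s(\xi)\big],\qquad \xi=\frac{Z^Tx}{R_0},\qquad \Lambda=\frac{\varepsilon_0\overline g}{3\varepsilon\sqrt N}.$$
There are $m\le2n_0^2$ functions, and $F=\phi(h+\Lambda\|c\|_\infty)$.

By Lemma 6(iii), the gradients are $L$-Lipschitz continuous and $F(0)-\inf F\le\phi C_0T\le\Delta$. Since $\phi/R_0=\varepsilon/\varepsilon_0$, their norms are at most
$$\frac\varepsilon{\varepsilon_0}\big(C_0\sqrt T+\Lambda\sqrt{2N}\big)\le\frac{\sqrt{L\Delta}}2+\frac{\sqrt2}3\,\overline g\le\overline g.$$

(b) *Location of the KKT points.* The choice of $N$ gives $\Lambda/N\ge2L\delta/\varepsilon^2\ge2$. For $u\in\mathcal U$, put $\lambda_s=\Lambda\sum_lu_{s,l}\sigma_{s,l}$. Then $\|A(x)u\|=(\varepsilon/\varepsilon_0)\|r\|$, with $r$ as in Lemma 7. If $q_T<1$ and $\|A(x)u\|\le\varepsilon$, that lemma and $\phi\ge\varepsilon^2/L$ give
$$F(x)-u^Tf(x)=\phi\big(\Lambda\|c\|_\infty-\lambda^Tc\big)\ge2\delta.$$
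Thus every $(\varepsilon,\delta)$-KKT point has $q_T\ge1$.

(c) *Choice of $Z$ and $\sigma_s$.* Let the $k$-th call be made at $(x^{(k)},u^{(k)})$, where $k<n_0$. Choose the column $Z_k$ orthogonal to the earlier columns and to $x^{(1)},\dots,x^{(k)}$.

If there is a link $c_k$, choose $\sigma_k$ orthogonal to the corresponding blocks of $u^{(1)},\dots,u^{(k)}$. To do so, split the block into two halves of length $n_0$. In each half, take a nonzero vector orthogonal to the $k$ given vectors. Scale it so that an entry of largest modulus equals $1$ in the first half and $-1$ in the second.

After the last call, choose the remaining $Z_s$ and $\sigma_s$ in the same way, orthogonal to all queries. Make these $Z_s$ orthogonal to the output as well. The dimension $2n_0$ suffices for all these choices.

At call $k$, we then have $\xi_s=0$ and $\lambda_s=0$ for $s\ge k$. The links $c_s$ with $s>k$ vanish. By Lemma 6(iv), only the first $k$ components of $\nabla h$ can be nonzero. Hence the answer depends only on those $Z_s,\sigma_s$ with $s\le k$, and the construction is consistent.

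The output has $q_T=\xi_{n_0}=0$. By (b), its distance from every $(\varepsilon,\delta)$-KKT point is at least $R_0>\varepsilon/L$.

(d) *The case $N=0$.* Let $h(q)$ be the function $H$ with $y_1^t=q_t$, and take $f_1=f_2=\phi\,h(Z^Tx/R_0)$. Properties (iii) and (iv) of Lemma 6 hold for this function, and we may assume that $C_0$ was chosen to cover it. If $q_T<1$, consider the first index with $q_t<1$. Either $q_t\le-1$ or $\alpha(q_{t-1})\beta'(q_t)\ge1/2$. In both cases $\|\nabla h\|\ge1/2>\varepsilon_0$. The choice of $Z$ in (c) completes the proof. $\square$

Finally, consider near-stationarity, and let the bounds of Assumption 2 hold on $R^n$. Let $\hat x$ minimize $F+L\|\cdot-x\|^2$ and put $s=\|\hat x-x\|$. If $x$ is an $(\varepsilon,\varepsilon^2/L)$-KKT point, then
$$F(x)-Ls^2\ge F(\hat x)\ge F(x)-\frac{\varepsilon^2}L-\varepsilon s-\frac L2s^2,$$
so $s\le3\varepsilon/L$. Conversely, if $s\le\varepsilon/(2L)$, then $\hat x$ is an $(\varepsilon,0)$-KKT point within distance $\varepsilon/L$ of $x$. Under the hypotheses of Theorems 1 and 2, the exponent $8/3$ is therefore optimal among deterministic methods for this criterion too.
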